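# How Few Samples Does a Good Initial Point Need? Exactly *d*, for Every Smooth *d*-Dimensional Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local guarantees for non-convex recovery show that a good initial point saves samples, but they stop at a constant multiple of the number $d$ of degrees of freedom. We show that the right number is $d$ itself. Take any smooth $d$-dimensional model, such as low-rank matrices or rank-one tensors. Suppose that the initial point is independent of the measurements and has error $\varepsilon$ in units of the model's radius of curvature. From $m\ge d$ Gaussian measurements, local search with a decaying penalty toward the initial point recovers the ground truth in polynomial time. The failure probability is at most $(C\varepsilon)^{m-d+1}$, with $C$ an absolute constant, plus an arbitrarily small inverse-polynomial term. This includes $m=d$, where other exact solutions can be far closer to the ground truth than the initial point is. No estimator succeeds with $d-1$ samples, and at $m=d$ none has failure probability of smaller order than $\varepsilon$ over this class of models. Under noise of level $\varsigma$, the iterates reach error $O(\sqrt{\varepsilon\varsigma})$, independently of the dimension.

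## 1 Introduction

Local search on a non-convex recovery problem can be helped by more data or by a better initial point. Zhang and Zhang [1] asked for the rate of exchange between the two. They studied matrix sensing, in which $ZZ^T$ with $Z\in\mathbb R^{n\times r}$ is recovered from $m$ linear measurements by minimizing
$$f_{\mathcal A}(X)=\|\mathcal A(XX^T-ZZ^T)\|^2 .$$
Measure the error of an initial point $X_0$ by
$$\epsilon=\|X_0X_0^T-ZZ^T\|_F\,/\,\sigma_r^2(Z).\tag{1}$$
They proved that a restricted isometry (RIP) constant below $\sqrt{1-\epsilon}$ excludes spurious critical points of error at most $\epsilon$. Hence a constant multiple of $nr/(1-\epsilon)$ samples suffices. They also asked whether such an analysis extends to other non-convex models.

This leaves open how far the sample count can fall. The unknown matrix has $d=nr-r(r-1)/2$ degrees of freedom, while RIP on all matrices of rank $2r\le n$ forces $m\ge2nr$. There is also an obstacle that does not involve RIP. With $m=d$ samples, a curved model can have a second *exact* solution at distance $O(d^{-1/2})$ from the ground truth (Section 6). In that case no neighborhood of constant radius is free of spurious minima.

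In this paper we prove that $d$ samples nevertheless suffice, from an initial point at constant distance, provided that it is independent of the measurements. A prior, or an estimate from earlier data, has this property. The initial point is used twice, as the place to start and as the center of a penalty that is gradually removed. The theorem holds for every smooth model, and each sample beyond the $d$-th multiplies the failure bound by $O(\varepsilon)$.

The reason is geometric. Spurious solutions may be plentiful near the ground truth, but they lie in random directions. In high dimension, a step in a random direction almost always leads *away* from the initial point. It is therefore enough to keep the iterates at least as close to the initial point as the ground truth is.

## 2 Related Work

**Local Guarantees.** Tu et al. [2] and Zheng and Lafferty [3] proved local convergence of gradient descent for matrix sensing. Local RIP thresholds appear in [1, 4]. Stöger and Zhu [5] and Wu et al. [6] reach $O(nr\kappa^2)$ Gaussian samples from a spectral initialization, where $\kappa$ is the condition number. Convex programs can also exploit a prior estimate [7, 8]. All of these need at least a constant factor more than $d$ samples. The RIP-based statements are stronger than ours in one respect, since they hold for all ground truths and initial points simultaneously.

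**Global Guarantees.** A small RIP constant removes all spurious local minima [9, 4], and McRae [10] gives landscape guarantees beyond RIP. Guarantees for manifolds and generative networks [11, 12] likewise rely on oversampling. If computation is ignored, $d+1$ generic measurements identify a fixed low-rank matrix [13]. For algebraic models, $d$ measurements leave finitely many candidates and $d+1$ leave one [14]. Lattice reduction attains $d+1$ efficiently for real phase retrieval, under exponentially small noise [15]. We know of no earlier published guarantee for efficient recovery at $m=d$ from a dimension-free distance.

**Tikhonov Continuation.** The algorithm that we analyze is not new. Up to details, it is Ramlau's TIGRA method [16] for nonlinear Tikhonov regularization [17]. Its theory assumes a source condition: the initial error is the transposed Jacobian applied to a vector whose norm, times the Lipschitz constant of the Jacobian, is small. For $d$ Gaussian samples of a model with unit curvature, this requires $\varepsilon\lesssim d^{-1/2}$. We remove the dependence on $d$.

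**Counting Critical Points.** Our proof is a first-moment argument of Kac–Rice type [18]. See [19] for its use on empirical risks, and Huang and Sellke [20] for the passage from exact to approximate critical points in spin glasses. Such computations typically tolerate an error factor $e^{o(d)}$. At $m=d$ we can afford only a constant factor, and most of our work goes into achieving this precision.

## 3 Our Approach: Staying Ahead of the Ground Truth

We choose coordinates in which the initial point is the origin and the curvature is at most one.

**Definition 1 (Normalized model).** A $C^2$ map $\phi$ from the closed unit ball of $\mathbb R^d$ to $\mathbb R^N$ is *normalized* if
$$D\phi(0)^TD\phi(0)=I,\qquad \|D^2\phi(x)[v,v']\|\le\|v\|\|v'\|\quad\text{for all }x,v,v',$$
and $D^2\phi$ is $L$-Lipschitz in this operator norm.

Every $C^3$ parametrization $\psi$ with an injective Jacobian $D_0$ at the initial point $\vartheta_0$ can be normalized. If $\sigma_{\min}(D_0)\ge\sigma$, and $\|D^2\psi\|\le K$ within distance $\sigma/K$ of $\vartheta_0$, take
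$$\phi(x)=\frac K{\sigma^2}\,\psi\Big(\vartheta_0+\frac{\sigma^2}K(D_0^TD_0)^{-1/2}x\Big).\tag{2}$$

Fix a ground truth $z$ with $\varepsilon=\|z\|>0$. We observe $b=Ay$, where $A\in\mathbb R^{m\times N}$ has independent $\mathcal N(0,1)$ entries and $y$ is a fixed vector. In the noiseless case $y=\phi(z)$. Define
$$\rho(x)=A\phi(x)-b,\qquad h(x)=\varepsilon^2-\|x\|^2,\qquad F_\lambda(x)=\tfrac12\|\rho(x)\|^2+\tfrac\lambda2\|x\|^2 .$$

**Definition 2 (Points ahead of the ground truth).** For $\lambda>0$, let
$$\Omega_\lambda=\{x:F_\lambda(x)\le\tfrac\lambda2\varepsilon^2\}=\{x:\|\rho(x)\|^2\le\lambda h(x)\}.$$

Without noise, these are the points whose penalized loss is at most that of $z$. The sets $\Omega_\lambda$ shrink as $\lambda$ decreases, and they all lie in the ball $\|x\|\le\varepsilon$.

**Definition 3 (Continuation).** Given $\lambda_0,\nu>0$, set $\lambda_j=(3/4)^j\lambda_0$ and $x_0=0$. At stage $j$, use any method to find a point $x_{j+1}$ with
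$$F_{\lambda_j}(x_{j+1})\le F_{\lambda_j}(x_j),\qquad\|\nabla F_{\lambda_j}(x_{j+1})\|\le\nu\|\rho(x_{j+1})\|.$$

The method does not need to know $\varepsilon$. If stage $j$ starts in $\Omega_{\lambda_j}$, then it ends there. The only danger is that it stops in the shell $\Omega_{\lambda_j}\setminus\Omega_{\lambda_{j+1}}$. We will exclude approximate critical points from these shells, and allow them everywhere else.

To see why the shells should contain none, write $u=x-z$ and note that
$$\langle x,u\rangle=\tfrac12\big(\|u\|^2-h(x)\big).\tag{3}$$
For an affine model without noise, $\langle\nabla F_\lambda,u\rangle=0$ gives $\|\rho\|^2=\frac\lambda2(h-\|u\|^2)$. Every critical point then lies in $\Omega_{\lambda/2}$, well inside the shell. In a curved model, a critical point can enter the shell only through the component of $\phi(x)-y$ normal to the model. The relative size of this component is $\sin\theta$, where $\theta$ is the incidence angle that determines the threshold $\delta_{\rm foc}=\cos\theta$ in [1].

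## 4 Main Results

Throughout, $C_0,C_1,C_2$ are sufficiently large absolute constants, and $k=m-d\ge0$. Choose any $M\ge\max\{C_0,m,N+1,L\}$, and set $\lambda_0=4M^2$ and $\nu=M^{-C_1}$. The first result describes the landscape.

**Theorem 4.** *Let $\phi$ be normalized, let $\eta\ge M^{-5}$, and suppose that $\|y-\phi(z)\|\le\eta^2$. With probability at least $1-(C_0\varepsilon)^{k+1}-1/(2M)$, we have $\|A\|\le M$, and every $x$ with $\|x\|\le\varepsilon$ and $\|x-z\|\ge\eta$ satisfies:*

*(a) $\|\rho(x)\|\ge\nu$;*

*(b) for every $j\ge0$, if $x\in\Omega_{\lambda_j}\setminus\Omega_{\lambda_{j+1}}$ then $\|\nabla F_{\lambda_j}(x)\|>\nu\|\rho(x)\|$.*

Part (a) says that no distant competitor to $z$ fits the data while being as close to the initial point. Part (b) says that local search cannot stop in a shell. Together they give exact recovery.

**Theorem 5.** *Let $\phi$ be normalized, let $y=\phi(z)$, and let $m\ge d$. With probability at least*
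$$1-(C_0\varepsilon)^{m-d+1}-1/M,$$
*every run of the continuation satisfies*
$$\|x_j-z\|\le M^{C_2}(3/4)^j\varepsilon\qquad\text{for all }j\ge0.$$
*On the same event, gradient descent with step size $M^{-3}$ completes each stage within $M^{C_2}$ steps.*

Thus, for $C_0\varepsilon<1$, failure probability $p+1/M$ is achieved with
$$m=d-1+\left\lceil\frac{\log(1/p)}{\log(1/(C_0\varepsilon))}\right\rceil$$
samples. The excess over $d$ depends on neither the dimension nor the model.

**Corollary 6 (Matrix sensing).** *Fix $X_0,Z\in\mathbb R^{n\times r}$ with $Z$ of rank $r$, and let $\epsilon$ be as in (1). Let $\mathcal A$ consist of $m\ge d=nr-r(r-1)/2$ standard Gaussian measurements. Run the continuation on*
$$f_{\mathcal A}(X_0+Y)+\lambda\|X_0Y^T+YX_0^T\|_F^2\qquad\text{over }\{Y:X_0^TY=Y^TX_0\},$$
*in the coordinates of Section 5.4. With probability at least $1-(2C_0\epsilon)^{m-d+1}-1/M$, it recovers $ZZ^T$ at the rate given in Theorem 5.*

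The admissible range of $\epsilon$ is that of the local bound in [1], up to an absolute constant, for every rank and condition number.

Other models are handled by (2). For the tensors $v^{\otimes\ell}$ with $v\in\mathbb R^n$, near a unit vector, $\sigma$, $K$ and $\|D_0\|$ depend only on $\ell$. An initial point of small constant error therefore permits recovery from $n$ samples. Without an initial point, low-degree evidence suggests that efficient algorithms need about $n^{\ell/2}$ samples [21]. Theorem 5 also covers any generative network with smooth activations whose Jacobian is injective at the initial point.

A square Gaussian system is badly conditioned, but the response to noise is still dimension-free.

**Corollary 7 (Noise).** *Let $b=A\phi(z)+\varsigma\xi$, where $\xi\sim\mathcal N(0,I_m)$ is independent of $A$. Let $M\ge1/\varsigma$ and $p\in[C_0\varepsilon,1]$, and run the continuation with gradient descent. With probability at least $1-p^{m-d+1}-1/M$, one of the first $M^{C_2}$ iterates satisfies*
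$$\|x-z\|\le\sqrt{C_0\,\varepsilon\varsigma/p}.$$

Finally, the sample count and the order of the failure probability at $m=d$ cannot be improved in Theorem 5.

**Proposition 8.** *Draw $z$ uniformly from the ball of radius $\varepsilon<1$, and let $\hat z$ be any measurable function of $(A,A\phi(z))$.*

*(a) If $m<d$, then $\Pr(\hat z=z)=0$ for every normalized model.*

*(b) If $m=d$ and $\phi(x)=(x,\frac12\|x\|^2)$, then $\Pr(\hat z\ne z)\ge\varepsilon/8$.*

## 5 Proof of Main Results

### 5.1 Notation and Definitions

The letters $c,C$ and the symbol $O(\cdot)$ refer to absolute constants that do not depend on $C_0$. The upper bounds are vacuous unless $C_0\varepsilon<1$. We may therefore assume that $\varepsilon$ and $1/M$ are below any given absolute constant.

At a point $x$, write
$$u=x-z,\quad e=\phi(x)-y,\quad s=\|e\|,\quad D=D\phi(x),\quad\Sigma=D^TD,\quad Q=D\Sigma^{-1/2}.$$
A subscript $z$ denotes the same matrices at $z$. Note that $\rho=Ae$. Decompose $e=Dv+e_\perp$ with $D^Te_\perp=0$, and put $\sin\theta=\|e_\perp\|/s$.

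The condition $\|x\|\le\varepsilon$ is equivalent to $\|u\|^2\le-2\langle z,u\rangle$. We work on the region
$$\mathcal K=\{x:\|u\|^2\le-3\langle z,u\rangle,\ \|u\|\ge\eta/2\},$$
where we define
$$t(x)=\frac{-\sqrt d\,\langle z,u\rangle}{\varepsilon\|u\|}\in(0,\sqrt d],\qquad w(x)=\frac{\sqrt d\,\det\Sigma^{1/2}}{|\mathbb S^{d-1}|\,s^{d-1}} .$$
Here $|\mathbb S^{d-1}|=2\pi^{d/2}/\Gamma(d/2)$.

On $\mathcal K$ we have $\|u\|\le3\varepsilon t/\sqrt d$ and $\|x\|\le2\varepsilon$, so $\Sigma=I+O(\varepsilon)$. Taylor's theorem and $\eta^2\le4\|u\|^2$ bound both $\|e-Du\|$ and $\|e-D_zu\|$ by $5\|u\|^2$. Hence
$$s=(1+O(\varepsilon))\|u\|,\qquad\|v-u\|\le Cs^2,\qquad\sin\theta\le6s,\qquad s\le4\varepsilon t/\sqrt d.\tag{4}$$

### 5.2 Proof of Theorem 4

The proof uses four lemmas. The first says that $\mathcal K$ is thin when seen from $z$.

**Lemma 9.** $\displaystyle\int_{\mathcal K}e^{t(x)^2/8}\,w(x)\,dx\le C\varepsilon$.

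The second detects approximate zeros by an integral. For $\mu,\tau>0$ and a $C^1$ map $\Psi$ from a subset of $\mathbb R^d$ to any Euclidean space, define
$$\gamma(\zeta)=\frac{e^{-\|\zeta\|^2/2\tau^2}}{(2\pi\tau^2)^{d/2}}\mathbf 1\{\|\zeta\|\le3\sqrt d\,\tau\},\qquad\mathcal I[\Psi]=\det(D\Psi^TD\Psi+\mu^2I)^{1/2}\,\gamma(\Psi).$$

**Lemma 10.** *Let $D\Psi$ be $\Lambda$-Lipschitz on the ball of radius $2\sqrt d\,\tau/\mu$ about $x_*$. Suppose that $\tau\le\mu^2/(4\Lambda d^{3/2})$ and $\|\Psi(x_*)\|\le\tau/(2\sqrt d)$. Then the integral of $\mathcal I[\Psi]$ over this ball is at least $c$.*

The last two bound the expected integrand at a single point.

**Lemma 11.** *Let $x\in\mathcal K$, $\mu\le\min\{s,1/d\}$ and $\sqrt m\,\tau\le s^2$. Then $\mathbb E\,\mathcal I[\rho](x)\le C(Cs)^kw(x)$.*

**Lemma 12.** *Let $x\in\mathcal K$, and let $\mathcal W_j$ be the event $\frac23\lambda_jh(x)<\|\rho(x)\|^2<\frac43\lambda_jh(x)$. If $\mu\le\lambda_{j_*}$ and $24\sqrt d\,\tau\le\lambda_{j_*}s$, then*
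$$\sum_{j\le j_*}\mathbb E\big[\mathbf 1_{\mathcal W_j}\,\mathcal I[\nabla F_{\lambda_j}](x)\big]\le C\,\frac{(C\sqrt m\sin\theta)^k}{\sqrt{k!}}\,e^{Cds^2}\,w(x).$$

Lemma 12 is the main estimate. It shows that each extra sample contributes one factor of $\sin\theta$. Lemmas 11 and 12 are proved in Appendix A, and Lemmas 9 and 10 in Appendix B.

*Setup.* The bound $\Pr(\|A\|>\sqrt m+\sqrt N+a)\le e^{-a^2/2}$ gives $\|A\|\le M$, except with probability $1/(2M)$. Call $x_*$ *admissible* if $\|x_*\|\le\varepsilon$ and $\|x_*-z\|\ge\eta$. We may assume that $\eta\le2\varepsilon$, since otherwise no point is admissible.

Suppose that $\|A\|\le M$ and $\lambda\le\lambda_0$. On the unit ball, $D\rho$ and $\nabla^2F_\lambda$ are then $M^4$-Lipschitz, while $\|\rho\|^2$ and $\lambda h$ are $CM^2$-Lipschitz. Given $\mu\le M^{-11}$, put $\tau=\mu^2M^{-6}$. Lemma 10 applies to $\Psi=\rho$ and to $\Psi=\nabla F_\lambda$ at any admissible point with $\|\Psi(x_*)\|\le\mu^2M^{-7}$, and its ball has radius at most $\mu$.

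This ball lies in $\mathcal K$. Indeed, $\mu\le\eta^2/2$, and the function $\|u\|^2+3\langle z,u\rangle$ is at most $-\eta^2/2$ at $x_*$ and is 1-Lipschitz on the ball. Note also that $s\ge M^{-6}$ on $\mathcal K$.

*Part (a).* Take $\mu=M^{-11}$. If $\|A\|\le M$ and some admissible point has $\|\rho\|\le M^{-29}$, then $\int_{\mathcal K}\mathcal I[\rho]\ge c$. By Lemmas 11 and 9 and $s\le4\varepsilon$, this integral has expectation at most $(C\varepsilon)^{k+1}$. Markov's inequality shows that, outside a further event of probability $(C\varepsilon)^{k+1}$,
$$\|\rho\|>M^{-29}\quad\text{at every admissible point.}\tag{5}$$

*Part (b).* Take $\mu=M^{-61}$, and let $j_*$ be the last index with $\lambda_j\ge M^{-58}$. Suppose that $\|A\|\le M$, that (5) holds, and that some admissible $x_*\in\Omega_{\lambda_j}\setminus\Omega_{\lambda_{j+1}}$ has $\|\nabla F_{\lambda_j}(x_*)\|\le M^{-129}$.

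At $x_*$ we have $\frac34\lambda_jh<\|\rho\|^2\le\lambda_jh$. By (5), $\lambda_jh\ge M^{-58}$, so $j\le j_*$. Within distance $\mu$, both $\|\rho\|^2$ and $\lambda_jh$ change by at most $CM^{-59}$, so $\mathcal W_j$ holds on the whole ball. Lemma 10 gives
$$\sum_{j\le j_*}\int_{\mathcal K}\mathbf 1_{\mathcal W_j}\,\mathcal I[\nabla F_{\lambda_j}]\,dx\ge c.\tag{6}$$

To bound the expectation of the left side, note that $mt^2/d\le t^2+k$. Using (4) and the inequality $a^k/k!\le8^ke^{a/8}$, we obtain
$$\frac{(C\sqrt m\sin\theta)^k}{\sqrt{k!}}e^{Cds^2}\le(C\varepsilon)^k\,\frac{(t^2+k)^{k/2}}{\sqrt{k!}}\,e^{C\varepsilon^2t^2}\le(C\varepsilon)^ke^{t^2/8}.$$
By Lemmas 12 and 9 and Markov's inequality, (6) has probability at most $(C\varepsilon)^{k+1}$. Since $\|\rho\|\le M$ at admissible points, both parts hold with $\nu=M^{-130}$. ∎

### 5.3 Proof of Theorem 5

Apply Theorem 4 with $\eta=M^{-5}$. We first extend its conclusions to $0<\|u\|<\eta$.

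The matrix $AQ_z$ is standard Gaussian. The distance from one of its columns to the span of the others is at most $a$ with probability at most $a$. Its least singular value is at least $d^{-1/2}$ times the least of these distances. Hence $\sigma_{\min}(AQ_z)\ge4M^{-3}$, except with probability $4M^{-3/2}\le1/(2M)$.

For $\|u\|<\eta$, Taylor's theorem now gives $\|\rho\|\ge M^{-3}\|u\|$ and $\|A(Du-e)\|\le\|\rho\|/6$. If such a point lies in $\Omega_\lambda\setminus\Omega_{3\lambda/4}$, then $\lambda h<\frac43\|\rho\|^2$, and (3) gives
$$\langle\nabla F_\lambda,u\rangle=\|\rho\|^2+\langle\rho,A(Du-e)\rangle+\tfrac\lambda2(\|u\|^2-h)\ge\tfrac16\|\rho\|^2>\nu\|\rho\|\|u\|.$$
So on the entire ball $\|x\|\le\varepsilon$, part (b) holds and $\|\rho\|\ge\nu\|u\|$.

*Convergence.* We have $0\in\Omega_{\lambda_0}$, because $\|\rho(0)\|\le2M\varepsilon$. If $x_j\in\Omega_{\lambda_j}$, then $x_{j+1}\in\Omega_{\lambda_j}$ by descent, and $x_{j+1}\in\Omega_{\lambda_{j+1}}$ by (b). On $\Omega_\lambda$,
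$$\nu^2\|u\|^2\le\|\rho\|^2\le\lambda h\le2\lambda\varepsilon\|u\|,\qquad\text{so}\qquad\|u\|\le2\lambda\varepsilon/\nu^2.\tag{7}$$
This proves the rate.

*Number of steps.* On the unit ball, $\nabla F_\lambda$ is bounded by $CM^2$ and is $CM^2$-Lipschitz. A gradient step from $\Omega_\lambda$ therefore stays in the unit ball and lowers $F_\lambda$ by at least $\frac12M^{-3}\|\nabla F_\lambda\|^2$.

By (7), the total decrease available in $\Omega_\lambda$ is at most $\sup\frac\lambda2h\le2\lambda^2\varepsilon^2/\nu^2$. While the stopping test fails, we have $\nu^2\|u\|\le\nu\|\rho\|<\|\nabla F_\lambda\|$, and so
$$\lambda\varepsilon=\|\nabla F_\lambda-D^TA^T\rho-\lambda u\|\le7M^2\nu^{-2}\|\nabla F_\lambda\|.$$
Each stage thus takes at most $196M^7\nu^{-6}$ steps. ∎

### 5.4 Proofs of the Corollaries

*Corollary 6.* We may assume that $\epsilon\le1/4$. Put $\sigma=\sigma_r(X_0)$, so that $\sigma^2\ge\frac34\sigma_r^2(Z)$ by Weyl's inequality. The space $\{Y:X_0^TY=Y^TX_0\}$ has dimension $d$, and on it
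$$\|X_0Y^T+YX_0^T\|_F^2=2\|YX_0^T\|_F^2+2\|X_0^TY\|_F^2\ge2\sigma^2\|Y\|_F^2 .$$
Identify this space with $\mathbb R^d$ using the Euclidean norm $|Y|=\|X_0Y^T+YX_0^T\|_F/\sigma^2$, and let $\phi(Y)=(X_0+Y)(X_0+Y)^T/\sigma^2$. Then $D\phi(0)$ is an isometry, $D^2\phi$ is constant, and
$$\|D^2\phi[Y,Y']\|_F\le2\|Y\|_F\|Y'\|_F/\sigma^2\le|Y||Y'|.$$
So $\phi$ is normalized, and the stated objective is $2\sigma^4F_\lambda$.

Multiply $Z$ on the right by the orthogonal matrix that minimizes $\|Z-X_0\|_F$. This makes $X_0^TZ$ symmetric. Let $Y=Z-X_0$ and $E=ZZ^T-X_0X_0^T$. Lemma 5.4 of [2] states that $\|Y\|_F^2\le\|E\|_F^2/(2(\sqrt2-1)\sigma^2)$. Therefore $|Y|=\|E-YY^T\|_F/\sigma^2\le2\epsilon$, and Theorem 5 applies. ∎

*Corollary 7.* Replace $A$ by $[A,\xi]$ and $\phi$ by $(\phi,0)$, and take $y=(\phi(z),\varsigma)$. This leaves $F_\lambda$ unchanged.

Next let $a=p/(C_0\varepsilon)\ge1$, and replace $\phi,z,y$ by $a\phi(\cdot/a),az,ay$. The model remains normalized, and the iterates are multiplied by $a$. Theorem 4 applies with $\eta=\sqrt{a\varsigma}$ and failure probability at most $p^{k+1}+1/M$.

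As long as all iterates are at distance at least $\eta$ from the ground truth, the induction of Section 5.3 keeps stage $j$ in $\Omega_{\lambda_j}$. Part (a) then forces $\lambda_j\ge\nu^2$, so there are only $O(\log M)$ such stages. In each, $F_{\lambda_j}$ starts below $2M^2$ and falls by at least $\frac12M^{-3}\nu^4$ per step. Some iterate thus comes within $\eta$ of the ground truth in $M^{C_2}$ steps. In the original units, its error is at most $\eta/a=\sqrt{C_0\varepsilon\varsigma/p}$. ∎

## 6 Sharpness of the Results

*Proof of Proposition 8(a).* By Fubini's theorem, for almost every $A$ the map $A\phi$ has rank $m$ almost everywhere. The set of correctly recovered points meets each fiber of this map at most once. Since $d-m\ge1$, the coarea formula shows that this set has measure zero. ∎

*Proof of Proposition 8(b).* Write $A=[G,G\xi]$ with $G$ square. The kernel of $A$ is a uniformly random line, spanned by $(-\xi,1)$. Hence $\xi$ has the law of $g/g_0$, where $(g,g_0)$ is standard Gaussian in $\mathbb R^{d+1}$.

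The map $A\phi(x)=G(x+\frac12\|x\|^2\xi)$ is invariant under
$$x\mapsto x'=x-2\,\frac{1+\langle x,\xi\rangle}{\|\xi\|^2}\,\xi,$$
the reflection in the hyperplane $\langle x,\xi\rangle=-1$. This reflection carries the cap $\{\|x\|\le\varepsilon,\ \langle x,\xi\rangle<-1\}$ into the rest of the ball and preserves volume. Any estimator is wrong on at least one point of each reflected pair. Given $z$, the variable $\langle z,\xi\rangle$ is Cauchy with scale $\|z\|$. Therefore
$$\Pr(\hat z\ne z)\ge\Pr(\langle z,\xi\rangle<-1)=\tfrac1\pi\mathbb E\arctan\|z\|\ge\tfrac14\mathbb E\|z\|\ge\varepsilon/8.\qquad∎$$

In this example, the second solution is at distance $\|z'-z\|=2|g_0+\langle z,g\rangle|/\|g\|$, which is of order $d^{-1/2}$. Theorem 5 selects the correct one of the two from an initial point at constant distance. The example also shows why independence is needed. An initial point chosen after seeing $A$ could be the midpoint of $z$ and $z'$, which is very accurate but does not distinguish them.

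The rate in Corollary 7 matches the Bayes-optimal error for a flat model. Take $\phi(x)=x$, $m=d$ and $z\sim\mathcal N(0,\varepsilon^2I/d)$. The minimum mean squared error is $\mathbb E\operatorname{tr}(dI/\varepsilon^2+A^TA/\varsigma^2)^{-1}$. By the Marchenko–Pastur law, it tends to $\frac12(\sqrt{\varsigma^4+4\varepsilon^2\varsigma^2}-\varsigma^2)$ as $d\to\infty$. This is at least $\varepsilon\varsigma/2$ when $\varsigma\le\varepsilon$.

## 7 Conclusions

For Gaussian measurements of a smooth model, an independent initial point of small constant error is worth all of the samples beyond the dimension count. Further accuracy cannot lower the count, but it increases the probability of success. Recovery does not require a neighborhood free of spurious minima. It is enough that critical points avoid the shells through which the continuation passes.

Several limitations remain. Our polynomial bound on the work per stage is large and has not been optimized. The noisy guarantee does not identify which iterate to return. The lower bound on the failure probability is proved for the paraboloid, and not for low-rank matrices. It would be interesting to treat non-Gaussian measurements, and to determine what gradient descent achieves without the penalty.

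## Appendix A.1

Appendix A proves Lemmas 11 and 12. We begin with a bound on the determinant of a perturbed Wishart matrix. It must remain accurate when the Wishart matrix is singular.

**Lemma 13.** *Let $J\in\mathbb R^{(m-1)\times d}$ have independent centered Gaussian entries, with variance at most $\alpha^2$ in the first column (the same for all its entries) and variance $1$ elsewhere. Let $W$ be an independent, real, centered Gaussian $d\times d$ matrix with $\operatorname{Var}(\xi^TW\xi')\le\kappa^2$ for all unit vectors $\xi,\xi'$. Here $\alpha,\kappa>0$. Fix $q\in\mathbb R^d$ and $V\in\mathbb C^{d\times d}$, and set*
$$T=\alpha^{-2}+d,\qquad H=q_1^2/\alpha^2+\|q\|^2+T(\|V\|+\kappa).$$
*Then*
$$\mathbb E|\det(J^TJ+qq^T+V+W)|\le C\alpha^2\frac{(m-1)!}{k!}(k+H)\exp\big(C\sqrt H+C(\kappa T)^{2/3}\big).$$

*Proof.* Write $B=J^TJ+qq^T$ and $B_\beta=B+\beta I$ for $\beta>0$. Let $K_\beta=\beta\operatorname{tr}B_\beta^{-1}$, which is nondecreasing in $\beta$ and at most $d$.

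*Step 1: averaging over $J$.* Let $P=qq^T+\beta I$, and expand $\det(J^TJ+P)$ in products of complementary minors. The non-principal minors of $J^TJ$ have mean zero, as one sees by changing the sign of a column. A principal minor of order $d-j$ has mean equal to the product of its column variances times
$$\frac{(m-1)!\,(k+j)}{(k+j)!}\le\frac{(m-1)!}{k!}\cdot\frac{k+j}{j!}.$$
Let $\tilde P$ be $P$ with its first row and column divided by $\alpha$, and let $a=\operatorname{tr}\tilde P$. The principal minors of $\tilde P$ of order $j$ sum to at most $a^j/j!$. Hence
$$\mathbb E\det B_\beta\le\alpha^2\frac{(m-1)!}{k!}\sum_{j\ge0}\frac{(k+j)a^j}{(j!)^2}\le\alpha^2\frac{(m-1)!}{k!}(k+a)e^{2\sqrt a},\tag{8}$$
where $a\le q_1^2/\alpha^2+\|q\|^2+\beta T$.

*Step 2: averaging over $W$.* Fix $J$, and suppose that
$$\beta\ge\|V\|,\qquad K_\beta\le\beta^2/(8\kappa^2).\tag{9}$$
We have $\det(B+V+W)=\det B_\beta\cdot\det(I+Y_0+Y_1)$, where
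$$Y_0=B_\beta^{-1/2}(V-\beta I)B_\beta^{-1/2},\qquad Y_1=B_\beta^{-1/2}WB_\beta^{-1/2}.$$
Since $\|B_\beta^{-1/2}\|^2\le1/\beta$ and $\|B_\beta^{-1/2}\|_F^2=K_\beta/\beta$, we get $|\operatorname{tr}Y_0|\le2K_\beta$ and $\|Y_0\|_F^2\le4K_\beta$.

For a real matrix $U$, the singular value decomposition shows that $\langle U,W\rangle$ has standard deviation at most $\kappa$ times the nuclear norm of $U$. Consequently
$$\operatorname{Var}\langle U,Y_1\rangle\le\kappa^2K_\beta\beta^{-2}\|U\|_F^2\le\|U\|_F^2/8 .$$
Computing in an eigenbasis of $B$ bounds both $\operatorname{Var}(\operatorname{tr}Y_1)$ and $\mathbb E\|Y_1\|_F^2$ by $\kappa^2K_\beta^2/\beta^2\le K_\beta/8$. So the covariance of $Y_1$ has eigenvalues $c_l\le1/8$ with sum at most $K_\beta/8$, and
$$\mathbb Ee^{2\operatorname{tr}Y_1}\le e^{K_\beta/4},\qquad\mathbb Ee^{2\|Y_1\|_F^2}=\prod_l(1-4c_l)^{-1/2}\le e^{K_\beta/2}.$$

We now use Carleman's inequality $|\det(I+Y)|\le\exp(\operatorname{Re}\operatorname{tr}Y+\frac12\|Y\|_F^2)$. It follows by applying $a\le e^{a-1}$ to the squared singular values of $I+Y$. Together with Cauchy–Schwarz, it gives
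$$\mathbb E_W|\det(B+V+W)|\le e^{7K_\beta}\det B_\beta\le e^{-K_\beta}\det B_{e^8\beta}.\tag{10}$$
The last step applies $e^{8a}\le1+(e^8-1)a$, valid on $[0,1]$, to each eigenvalue of $\beta B_\beta^{-1}$.

*Step 3: choosing $\beta$.* Let $\beta_l=2^l(\|V\|+\kappa)$, and apply (10) at the first $l\ge0$ for which (9) holds. If this $l$ is positive, then $K_{\beta_l}\ge K_{\beta_{l-1}}>\beta_l^2/(32\kappa^2)$. So for every $J$,
$$\mathbb E_W|\det(B+V+W)|\le\det B_{e^8\beta_0}+\sum_{l\ge1}e^{-\beta_l^2/(32\kappa^2)}\det B_{e^8\beta_l}.$$
By (8),
$$\mathbb E\det B_{e^8\beta_l}\le C\alpha^2\frac{(m-1)!}{k!}\,2^l(k+H)\exp\big(2\sqrt H+C\sqrt{\beta_lT}\big).$$
For $l=0$, use $\beta_0T\le H$. For $l\ge1$, Young's inequality gives $C\sqrt{\beta_lT}\le\beta_l^2/(64\kappa^2)+C'(\kappa T)^{2/3}$. Since $\beta_l/\kappa\ge2^l$ and $\sum_l2^le^{-4^l/64}<\infty$, the lemma follows. ∎

## Appendix A.2

In both proofs below, we use an orthonormal basis of $\mathbb R^d$ whose first vector points along $Q^Te$. Thus $Q^Te/s=(\cos\theta,0,\dots,0)$.

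Let $\chi_i=\sqrt2\,\Gamma(\frac{i+1}2)/\Gamma(\frac i2)$ be the mean length of a standard Gaussian vector in $\mathbb R^i$. Then $\frac12\le\chi_i\le\sqrt i$, and
$$2^{(k+1)/2}\frac{\Gamma(\frac{m+1}2)}{\Gamma(\frac d2)}=\prod_{i=d}^m\chi_i\le m^{k/2}\sqrt{d(k+1)}.\tag{11}$$

*Proof of Lemma 12.* We may assume that $h>0$, since otherwise every $\mathcal W_j$ is empty. Fix $j\le j_*$ and write $\lambda=\lambda_j$.

Let $R=\|Ae\|/s$, a chi variable with $m$ degrees of freedom. The function $F_\lambda$ depends on $A$ only through $A^TA$, so we may rotate the rows to make $Ae=(sR,0,\dots,0)$. The first row is then $\omega=Re/s+\omega'$. The vector $\omega'$ and the other $m-1$ rows are independent standard Gaussians in $e^\perp$, independent of $R$.

Let $q=Q^T\omega$, and let $J$ be the matrix of the other rows multiplied by $Q$. The rows of $J$ have covariance $\operatorname{diag}(\sin^2\theta,1,\dots,1)$. We have
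$$\nabla F_\lambda=sR\,\Sigma^{1/2}q+\lambda x,\tag{12}$$
$$\Sigma^{-1/2}(\nabla^2F_\lambda+i\mu I)\Sigma^{-1/2}=J^TJ+qq^T+(\lambda+i\mu)\Sigma^{-1}+sR\,\Sigma^{-1/2}\langle\omega,D^2\phi\rangle\Sigma^{-1/2}.\tag{13}$$
The determinant factor in $\mathcal I[\nabla F_\lambda]$ equals $|\det(\nabla^2F_\lambda+i\mu I)|$.

*Step 1: consequences of lying in the shell.* The integrand vanishes unless $\mathcal W_j$ holds and $\|\nabla F_\lambda\|\le\lambda s/8$, so assume both. Pairing the gradient with $v$ and using (3) and (4) gives
$$sR\langle\omega,e_\perp\rangle=\big(\|\rho\|^2-\tfrac12\lambda h\big)+\big(\tfrac12+O(\varepsilon)\big)\lambda s^2-\langle\nabla F_\lambda,v\rangle .$$
The last term is at most $\lambda s^2/4$ in absolute value. The right side therefore lies between $\frac16\lambda(h+s^2)$ and $\frac56\lambda(h+s^2)$. In particular, there is nothing to prove if $e_\perp=0$. Otherwise define
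$$g=\frac{R\,(h+s^2)}{h\sin\theta},\qquad\omega_\perp=\frac{\langle\omega,e_\perp\rangle}{\|e_\perp\|}.$$
On $\mathcal W_j$, the ratio $\lambda h/(sR)^2$ lies between $\frac34$ and $\frac32$. It follows that
$$g/8\le\omega_\perp\le5g/4,\qquad R\le g\sin\theta,\qquad\lambda\le g^2\sin^2\theta.\tag{14}$$
From (12), from $\sin\theta\le6s$, and from $R=q_1\cos\theta+\omega_\perp\sin\theta$, we also get
$$\|q\|\le\frac{C\lambda}{sR}\le\frac{Cgs\sin\theta}{h+s^2}\le Cg,\qquad|q_1|\le Cg\sin\theta.\tag{15}$$

*Step 2: the density.* Let $\bar\omega$ be the projection of $\omega$ onto $\operatorname{range}(D)+\mathbb Re$. It is determined by $(R,q)$, and $\|\bar\omega\|^2=\|q\|^2+\omega_\perp^2$. Given $R$, the vector $q$ has density
$$(2\pi)^{-d/2}(\sin\theta)^{-1}e^{-(\|\bar\omega\|^2-R^2)/2}.$$
Multiply by the density of $R$, and use (12) and (14). At the values allowed in Step 1, the joint density of $(R,\nabla F_\lambda)$ is at most
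$$\frac{R^{k-1}\,e^{-g^2/128}}{2^{m/2-1}\Gamma(\frac m2)\,(2\pi)^{d/2}\,s^d\sin\theta\,\det\Sigma^{1/2}}.\tag{16}$$

*Step 3: the determinant.* Given $(R,q)$, the vector $\omega-\bar\omega$ is standard Gaussian on a subspace and is independent of $J$. So (13) has the form in Lemma 13, with
$$\alpha^2=6s\sin\theta\ge\sin^2\theta,\qquad\kappa=2sR\le g\alpha^2,\qquad\|V\|\le C(\lambda+sR\|\bar\omega\|)\le Cg^2\alpha^2 .$$
Here we used $\mu\le\lambda$. Since $\alpha^2T\le C(1+ds^2)$, the bounds (15) give
$$H\le C(g+g^2)(1+ds^2),\qquad\kappa T\le Cg(1+ds^2).$$
By Young's inequality, the exponent in Lemma 13 is at most $g^2/512+C(1+ds^2)$. Also $k+H\le C(k+g)e^{g^2/512+ds^2}$. Therefore
$$\mathbb E\big[|\det(\nabla^2F_\lambda+i\mu I)|\ \big|\ R,q\big]\le C\det\Sigma\cdot s\sin\theta\,\frac{(m-1)!}{k!}\,(k+g)\,e^{g^2/256+Cds^2}.\tag{17}$$

*Step 4: integration.* The product of (16) and (17) depends on neither $j$ nor the value of the gradient. We have $\int_{\mathbb R^d}\gamma\le1$, and each value of $R$ belongs to at most three of the events $\mathcal W_j$. So the sum in the lemma is at most
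$$Ce^{Cds^2}\,\frac{w(x)}{\sqrt d\,k!}\cdot\frac{(m-1)!\,|\mathbb S^{d-1}|}{2^{m/2-1}\Gamma(\frac m2)(2\pi)^{d/2}}\cdot\int_0^\infty R^{k-1}(k+g)e^{-g^2/256}\,dR .$$
By the duplication formula for $\Gamma$, the middle factor equals $\sqrt{2/\pi}\prod_{i=d}^m\chi_i$, which is bounded by (11). The ratio $R/g$ does not depend on $R$ and is at most $\sin\theta$. The integral is thus at most $C^{k+1}\sqrt{k!}\,\sin^k\theta$. This includes $k=0$, where the factor $g$ removes the singularity at the origin. Combining the bounds proves the lemma. ∎

*Proof of Lemma 11.* The density of $\rho=Ae$ is at most $(2\pi s^2)^{-m/2}$, and $\int_{\mathbb R^m}\gamma\le(2\pi\tau^2)^{k/2}$. Let $G=AQ$. Since $\Sigma^{-1}\preceq4I$,
$$\mathbb E\,\mathcal I[\rho]\le\frac{(\tau/s)^k\det\Sigma^{1/2}}{(2\pi s^2)^{d/2}}\ \sup_{\|\zeta\|\le3\sqrt d\tau}\mathbb E\big[\det(G^TG+4\mu^2I)^{1/2}\ \big|\ \rho=\zeta\big].$$
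Given $\rho=\zeta$, the columns of $G$ are independent. The first has law $\mathcal N(\zeta\cos\theta/s,\ \sin^2\theta\,I)$, and the others are standard Gaussian. Expanding in principal minors gives
$$\det(G^TG+4\mu^2I)^{1/2}\le\sum_{S\subseteq\{1,\dots,d\}}(2\mu)^{d-|S|}\det(G_S^TG_S)^{1/2}.$$

Let $\Pi=\prod_{i=k+1}^m\chi_i$. Apply Gram–Schmidt to $G_S$, taking column 1 last. The conditional mean of $\det(G_S^TG_S)^{1/2}$ is at most $2^{d-|S|}\Pi$, with an extra factor $\sin\theta+2\|\zeta\|/s$ when $1\in S$. The supremum above is therefore at most
$$\Pi\,\big(\sin\theta+6\sqrt d\,\tau/s+4\mu\big)(1+4\mu)^{d-1}\le C\Pi s .$$
Finally, (11) gives
$$(2\pi)^{-d/2}\,\Pi\,|\mathbb S^{d-1}|=\frac{2\,\Gamma(\frac{m+1}2)}{\Gamma(\frac d2)\Gamma(\frac{k+1}2)}\le C^{k+1}m^{k/2}\sqrt d .$$
Since $\sqrt m\,\tau/s\le s$, the lemma follows. ∎

## Appendix B

*Proof of Lemma 9.* We change variables to $\bar u(x)=Q_z^Te(x)$, the projection of the error onto the tangent space at the ground truth. On the ball $\|x\|\le2\varepsilon$, its derivative is $Q_z^TD=I+O(\varepsilon)$, so the map is injective.

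The change in volume is of second order in $u$. Indeed,
$$(I-Q_zQ_z^T)Q=(I-Q_zQ_z^T)(D-D_z)\Sigma^{-1/2}$$
has norm at most $2\|u\|$. So the squared singular values of $Q_z^TQ$ are at least $1-4\|u\|^2$, and on $\mathcal K$,
$$\det\Sigma^{1/2}\le e^{4d\|u\|^2}|\det D\bar u|\le e^{36\varepsilon^2t^2}|\det D\bar u| .$$

Let $a=-\Sigma_z^{-1/2}z$. On $\mathcal K$ we have $\bar u=\Sigma_z^{1/2}u+O(\|u\|^2)$ and $\|u\|^2\le-3\langle z,u\rangle$. Hence
$$\langle a,\bar u\rangle=-\langle z,u\rangle+O(\varepsilon\|u\|^2)=-(1+O(\varepsilon))\langle z,u\rangle .$$
It follows that $\bar t=\sqrt d\,\langle a,\bar u\rangle/(\|a\|\|\bar u\|)$ satisfies $\bar t=(1+O(\varepsilon))t$. By (4), $\|\bar u\|\le s\le5\varepsilon\bar t/\sqrt d$.

The quantity $\bar t$ depends only on the direction of $\bar u$, so polar coordinates give
$$\int_{\mathcal K}e^{t^2/8}w\,dx\le\frac{\sqrt d}{|\mathbb S^{d-1}|}\int_{\|\bar u\|\le5\varepsilon\bar t/\sqrt d}\frac{e^{\bar t^2/5}}{\|\bar u\|^{d-1}}\,d\bar u\le5\varepsilon\,\mathbb E\big[|\bar t|e^{\bar t^2/5}\big].$$
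In the last expression, $\bar t$ is $\sqrt d$ times a coordinate of a uniformly random unit vector. Its even moments are at most those of a standard Gaussian, so $\mathbb Ee^{\bar t^2/4}\le\sqrt2$. The right side is thus at most $C\varepsilon$. ∎

*Proof of Lemma 10.* Let $S(x)=(D\Psi^TD\Psi+\mu^2I)^{1/2}$. Its eigenvalues are the singular values of $D\Psi$ stacked on $\mu I$, and they are at least $\mu$. On the ball, they differ from their values at $x_*$ by at most $2\Lambda\sqrt d\,\tau/\mu\le\mu/(2d)$. Hence $\det S(x)\ge\frac12\det S(x_*)$.

Substitute $x=x_*+\tau S(x_*)^{-1}\xi$ with $\|\xi\|\le2\sqrt d$. These points lie in the ball. The linear part of the Taylor expansion of $\Psi$ has norm at most $\tau\|\xi\|$. The constant term and the remainder each have norm at most $\tau/(2\sqrt d)$. So $\|\Psi(x)\|\le\tau(\|\xi\|+d^{-1/2})\le3\sqrt d\,\tau$, and $\|\Psi(x)\|^2/\tau^2\le\|\xi\|^2+5$. The integral is therefore at least
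$$\tfrac12e^{-5/2}\int_{\|\xi\|\le2\sqrt d}(2\pi)^{-d/2}e^{-\|\xi\|^2/2}\,d\xi\ \ge\ \tfrac38e^{-5/2}.\qquad∎$$
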